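# A CHAIN AND A COIN: A SHORT PROOF THAT ONE RELEASE ADMITS EVERY CONTEXTUAL BLACKWELL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark can report how its outcome varies with a context, and how it varies with a list of predictions, without linking the predictions to the context. The main theorem of *DeployRank* states that one such report can order the predictions strictly when they are used alone, yet allow every strict Blackwell order once the context is added. All these orders occur arbitrarily close to a single law under which the predictions are redundant. We give a short proof of the full statement. The reference law is a Markov chain, each order comes from adding one explicit term to it, and each candidate simulates the next by a coin toss that keeps its value or redraws it. No posterior formulas, continuity arguments, or limiting choices of parameters are needed. The same proof shows that every full-support law with redundant binary predictions has all contextual orders nearby.

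## 1 INTRODUCTION

Consider a clinic that must adopt one of $M$ diagnostic tests. It knows the joint law of the diagnosis $Y$ and all test results $Z_1,\dots,Z_M$. It also knows the joint law of $Y$ and a patient attribute $C$ that it will always observe. It does not know how the tests depend on that attribute. Can it tell which test will be most useful alongside $C$?

Theorem 1 of *DeployRank* (Anonymous, 2026), which we call the source, shows that the two known laws may exclude none of the $M!$ rankings. The source's proof starts from nearly uninformative binary channels and solves for a coupling that makes all of them redundant given $C$. It then perturbs that coupling, computes posterior intervals, nests the intervals by a continuity argument, and converts the nesting into garbling kernels.

Our observation is that *two candidates can be compared without computing their posteriors*. After an additive perturbation of a redundant law, each candidate's table is a baseline, which says nothing about $Y$ beyond $C$, plus a multiple of one common term. Keeping a candidate's value with probability $\lambda$ multiplies that term by $\lambda$. The remaining probability can be spent on turning its baseline into that of another candidate. This gives two contributions.

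**A shorter proof at full strength.** The theorem follows from a Markov chain, one linear identity, and Jensen's inequality. All constants are explicit, and no result of the source is used.

**An arbitrary reference law.** The contextual orders require only full support and redundancy. The candidates need not be symmetric, similar to one another, or independent given the outcome.

## 2 RELATED WORK

**The original construction.** The only earlier proof we know is in Appendix A.2 of the source. We retain two of its ideas: geometric spacing of the perturbations, and strict Jensen for a kernel with positive entries. Two other ingredients appear in the source for different purposes. Its Propositions 4 and 8 add a sum of parity terms to a conditionally uniform law in order to rank fixed rules. Its Appendix D.1 uses a keep-or-redraw kernel to compare one candidate with itself at two coupling strengths. Our additions are the Markov reference law and the use of the redraw to pass between candidates with *different* baselines.

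**Couplings with fixed margins.** Signed $2\times2$ moves that preserve the margins of a table are classical (Diaconis & Sturmfels, 1998). Bertschinger et al. (2014) and Rauh et al. (2021) use them to parametrize the laws with two prescribed outcome–signal margins. Our perturbation is a combination of such moves.

**Comparison of signals with side information.** The order on experiments is due to Blackwell (1953). Börgers et al. (2013) study how one signal changes the value of another. Brooks et al. (2024) characterize when a comparison survives access to arbitrary further signals. For two binary signals with fixed marginal experiments, Cheng & Börgers (2026, Proposition 3) show that informativeness strictly increases along a ray leaving the least informative coupling. That result compares couplings of the same two experiments, whereas our candidates have different marginal experiments and must share one joint law.

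**Minorization.** Splitting a channel into an input-independent draw and a remainder is Doeblin's technique. Makur (2020, Lemma 6) records its equivalence with degradation from an erasure channel. Our kernel applies this idea separately in each context.

## 3 WHAT A REDUNDANT COMPLETION LEAVES OPEN

### 3.1 Releases, experiments, and values

**Published information.** All alphabets are finite, and binary variables take values in $\{-1,+1\}$. A *release* is a pair of laws $\{P(Y,C),\,P(Y,Z_{1:M})\}$. A *completion* is a law of $(Y,C,Z_{1:M})$ with these two margins. It is *redundant* if $Y\perp Z_m\mid C$ for every $m$. Distance is measured by $\mathrm{TV}(Q,Q')=\frac12\sum_x|Q(x)-Q'(x)|$.

**Comparisons.** A signal $X'$ is a *garbling* of $X$ if some randomized function of $X$, with no access to $Y$, has the same joint law with $Y$ as $X'$ has. We write $X\succ_B X'$ if $X'$ is a garbling of $X$ and $X$ is not a garbling of $X'$. This relation is transitive.

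As in the source, a *regular strictly proper loss* $\ell$ has a continuous, strictly concave Bayes risk $H_\ell$ on the outcome simplex. Log loss is an example. Put

$$\mathcal R^*_\ell(X)=\mathbb E\,H_\ell\big(P(Y=\cdot\mid X)\big),\qquad V^*_{m,\ell}(C)=\mathcal R^*_\ell(C)-\mathcal R^*_\ell(C,Z_m).$$

**Two-candidate preview.** Let $Y\to C\to Z_1\to Z_2$ be a Markov chain that starts from a fair sign and copies the previous sign with probability $2/3$ at each step. Used alone, $Z_1$ is better than $Z_2$. They agree with $C$ with probabilities $2/3$ and $5/9$.

Now add $\varepsilon\,yc\,(z_1+2z_2)$ to the mass of each point $(y,c,z_1,z_2)$, where $0<\varepsilon<1/162$. The release is unchanged. An observer of $(C,Z_2)$ can report $Z_2$, $C$, or $-C$ with probabilities $1/2$, $7/18$, and $1/9$. This halves the perturbation and moves the baseline agreement to $\frac12\cdot\frac59+\frac7{18}=\frac23$. The report therefore simulates $Z_1$ exactly, jointly with $Y$ and $C$.

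### 3.2 One chain, all contextual orders

The following is Theorem 1 of the source, with its radius $\eta_0$ equal to $1$.

**Theorem 1 (All contextual Blackwell orders from one release)** *Let $M\ge2$. There are binary variables $Y,C,Z_1,\dots,Z_M$, a release, and a full-support completion $Q_0$ for which the following hold.*

1. *$Z_1\succ_B\cdots\succ_B Z_M$.*
2. *$Q_0$ is redundant. Under $Q_0$, $V^*_{m,\ell}(C)=0$ for all $m$ and all regular strictly proper $\ell$.*
3. *For each $0<\eta<1$ and each permutation $\pi$ of $\{1,\dots,M\}$, the release has a completion $Q_{\pi,\eta}$ with $\mathrm{TV}(Q_{\pi,\eta},Q_0)<\eta$ under which*
$$(C,Z_{\pi(1)})\succ_B\cdots\succ_B(C,Z_{\pi(M)}).$$
*Under this one completion, $V^*_{\pi(1),\ell}(C)>\cdots>V^*_{\pi(M),\ell}(C)$ for all regular strictly proper $\ell$.*

**Mechanism and scope.** Take $Q_0$ to be a noisy chain $Y\to C\to Z_1\to\cdots\to Z_M$. Information decreases along the chain, and all of it passes through $C$, which accounts for the first two claims. For the third, let $\lambda$ be the smallest point mass of $Q_0$ and set

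$$Q_{\pi,\eta}(y,c,z)=Q_0(y,c,z)+\eta\,yc\sum_{k=1}^M\lambda^{k+1}z_{\pi(k)}.$$

Neither published margin sees the added term. Each candidate in the requested order carries $\lambda$ times the perturbation of its predecessor, so the predecessor can simulate it as in the preview. Appendix A gives the complete proof.

The argument for the third claim does not use the chain structure, so it proves more.

**Theorem 2 (Any full-support redundant completion suffices)** *Let $Y,C,Z_1,\dots,Z_M$ have finite alphabets with at least two symbols, the $Z_m$ sharing one alphabet. Then claim 3 of Theorem 1 holds for every full-support redundant law $Q_0$ and the release it determines.*

## 4 DISCUSSION

**Which steps disappear.** Table 1 compares the two proofs. The source makes the candidates nearly identical so that their posterior intervals grow at nearly equal rates. Here the redraw absorbs any difference between candidates, so those rates are never computed or controlled.

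Table 1: **The two proofs, step by step.**

| Task | Source, Appendix A.2 | This paper |
|---|---|---|
| Redundant reference | Solve for coupling parameters; take error rates near $1/2$ to make them feasible | Markov property |
| Comparing candidates | Pass to error bits, compute posterior endpoints, and nest them by continuity | Not needed |
| Garbling | Four ratios of posterior quantities, checked by Bayes plausibility and transferred back to $Y$ | One keep-or-redraw identity |
| Validity and locality | Shrink a parameter box and the radius; bound TV | One pointwise inequality |
| Strictness | Strict Jensen | Strict Jensen |

**Limits of the result.** Full support cannot simply be dropped from Theorem 2. If $C=Y$, all contextual experiments are equivalent in every completion. Like the source's theorem, our statements are ordinal and give no lower bound on value gaps. We do not address the source's fixed-loss gap estimates or its disclosure certificates.

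## 5 CONCLUSION

Every contextual order occurs near every full-support redundant law with a common prediction alphabet. A Markov chain is one such law, and it also has a strict standalone order. These two facts give the source's theorem.

## A COMPLETE PROOFS

**Proof map.** Appendix A.1 proves a standard strict form of data processing, which serves for both the standalone and the contextual order. Appendix A.2 proves Theorem 1, and Appendix A.3 extends the argument to Theorem 2.

### A.1 Positive noise strictly loses information

**Lemma 1 (Strict garbling)** *Suppose that $Y$ and $A$ are not conditionally independent given $S$. Given $(Y,S,A)$, draw $A'$ from a kernel $K(\cdot\mid S,A)$ whose entries are all positive. Then $\mathcal R^*_\ell(S,A)<\mathcal R^*_\ell(S,A')$ for every regular strictly proper $\ell$, and $(S,A)\succ_B(S,A')$.*

*Proof.* Let $X'$ be any randomized function of a signal $X$, drawn without access to $Y$, and put $\mu=P(Y=\cdot\mid X)$. Then $P(Y=\cdot\mid X')=\mathbb E[\mu\mid X']$, so Jensen's inequality gives

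$$\mathcal R^*_\ell(X')=\mathbb E\,H_\ell\big(\mathbb E[\mu\mid X']\big)\ \ge\ \mathbb E\,H_\ell(\mu)=\mathcal R^*_\ell(X).\tag{1}$$

Take $X=(S,A)$ and $X'=(S,A')$. By hypothesis, $\mu$ is not almost surely constant on some event $\{S=s\}$ of positive probability. Since $K$ is positive, it remains nonconstant after conditioning further on any value of $A'$. Strict concavity therefore makes (1) strict.

If $(S,A)$ were also a garbling of $(S,A')$, then (1) with the roles exchanged would contradict this strict inequality, for example under log loss. □

### A.2 Proof of Theorem 1: chain, perturbation, and coin

*Proof.* **Step 1: the chain.** Let $Q_0$ be the law of the Markov chain

$$Y\to C\to Z_1\to\cdots\to Z_M$$

in which $Y$ is a fair sign and each later sign equals its predecessor with probability $2/3$. This law has full support. Let the release consist of its two margins.

By the Markov property, $Q_0$ is redundant. Observing $Z_m$ in addition to $C$ thus leaves the posterior unchanged, which proves claim 2. Each $Z_m$ depends on $Y$, because $\mathbb E[Z_m\mid Y]=3^{-(m+1)}Y$. Lemma 1 with $S$ constant, $A=Z_m$, and $A'=Z_{m+1}$ proves claim 1.

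**Step 2: the perturbation.** Let $\lambda\in(0,\frac12]$ be the smallest point mass of $Q_0$. Given $\pi$ and $0<\eta<1$, put $t_{\pi(k)}=\eta\lambda^{k+1}$ and

$$Q(y,c,z)=Q_0(y,c,z)+yc\sum_{m=1}^M t_mz_m.\tag{2}$$

Since $\sum_m t_m<\eta\lambda$, we have $|Q-Q_0|<\eta\,Q_0$ at every point. Hence $Q>0$ and $\mathrm{TV}(Q,Q_0)<\eta$. The added term sums to zero over $c$, and also over $z$. So $Q$ is a completion of the same release, and we take $Q_{\pi,\eta}=Q$.

Write $p(y,c)=Q_0(Y=y,C=c)$ and $r_m(a\mid c)=Q_0(Z_m=a\mid C=c)$. By the definition of $\lambda$, we have $\lambda\le r_m(a\mid c)<1$. Summing (2) over all candidates other than $m$, and using the redundancy of $Q_0$, gives

$$T_m(y,c,a):=Q(Y=y,C=c,Z_m=a)=p(y,c)\,r_m(a\mid c)+2^{M-1}t_m\,yca.\tag{3}$$

In particular, $Q(Z_m=a\mid Y=y,C=c)$ is above $r_m(a\mid c)$ for one value of $y$ and below it for the other. Under $Q$, therefore, no $Z_m$ is conditionally independent of $Y$ given $C$.

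**Step 3: the coin.** Fix $k<M$, and let $i=\pi(k)$ and $j=\pi(k+1)$, so that $t_j=\lambda t_i$. Define

$$K(b\mid c,a)=\lambda\,\mathbf 1\{b=a\}+r_j(b\mid c)-\lambda\,r_i(b\mid c).$$

The entries sum to one over $b$, and they are positive because $r_j\ge\lambda>\lambda r_i$. This kernel keeps its input with probability $\lambda$ and otherwise redraws it using only $c$. By (3) and $\sum_aT_i(y,c,a)=p(y,c)$,

$$\sum_aT_i(y,c,a)\,K(b\mid c,a)=\lambda\,T_i(y,c,b)+p(y,c)\big[r_j(b\mid c)-\lambda\,r_i(b\mid c)\big]=T_j(y,c,b).$$

So if $A'$ is drawn from $K(\cdot\mid C,Z_i)$, then $(Y,C,A')$ has the law of $(Y,C,Z_j)$. Lemma 1 with $S=C$ and $A=Z_i$ gives $(C,Z_i)\succ_B(C,Z_j)$. It also gives $\mathcal R^*_\ell(C,Z_i)<\mathcal R^*_\ell(C,Z_j)$, that is, $V^*_{i,\ell}(C)>V^*_{j,\ell}(C)$, for every regular strictly proper $\ell$.

This holds for every $k<M$ under the same $Q$, which does not depend on $\ell$. Claim 3 follows. □

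### A.3 Proof of Theorem 2: arbitrary reference laws

*Proof.* Steps 2 and 3 use only the full support and redundancy of $Q_0$, so they already prove the binary case.

For larger alphabets, choose on each alphabet a function $\sigma$ equal to $+1$ at one symbol, $-1$ at another, and $0$ elsewhere. Use the same function for all candidates, and replace the added term in (2) by

$$\sigma(y)\sigma(c)\sum_m t_m\sigma(z_m).$$

Since $|\sigma|\le1$ and $\sigma$ sums to zero, the pointwise bound and the preservation of both margins hold as before. The last term of (3) becomes $n^{M-1}t_m\,\sigma(y)\sigma(c)\sigma(a)$, where $n$ is the size of the candidates' alphabet. When $\sigma(c)=\sigma(a)=1$, this term takes both signs as $y$ varies, so each $Z_m$ again depends on $Y$ given $C$. Step 3 is unchanged. □
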